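# Computing control invariant sets under symmetric constraints is easy up to a factor $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely the maximal control invariant set of a linear system can be approximated at polynomial cost. The systems are discrete-time and stabilizable, with $n$ states, rational data, and a bounded polytopic state-input constraint that is symmetric about the origin. We give an algorithm, polynomial in the bit size of the data, that returns a control invariant polytope whose dilation by $4\sqrt n$ contains the maximal control invariant set. The polytope is given as a projection, so that state inclusion is tested by one linear program. The factor is nearly optimal for this class. On some systems, every polytope with a lifted description of polynomial size loses a factor $\Omega(\sqrt n/\log^2 n)$. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no method with polynomial-time construction and inclusion test guarantees the factor $n^{1/2-\varepsilon}$.

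## 1. Introduction

The maximal control invariant set consists of the states from which a constrained system can be operated forever. It bounds the domain of every admissible controller, and its invariant subsets serve as terminal regions in predictive control, see [4, 5].

The classical procedures iterate the one-step backward operator, from outside or from inside [4, 5, 12, 21]. Each iteration projects a polytope, which confines them to small dimensions. Invariant ellipsoids scale much better [7], at the price of conservatism.

Fiacchini and Alamir [10] observed that the projections need not be performed. They certify by linear programming that a simple set can be steered back into itself in $N$ steps, and they keep the convex hull of its preimages in implicit form. Other implicit descriptions are developed in [1], and the convergence of the backward iterates is studied in [17]. These methods produce invariant sets in high dimension, but they leave open how much of the maximal set is obtained at polynomial cost. In [10] this is assessed by experiments, and the horizon needed can be exponential in the size of the data, even with two states.

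On the negative side, exact computation of the maximal set is coNP-hard for representations that allow comparison with a polytope [22]. The closest approximation result we know is [24]. There the transient peak of a stable matrix is approximated in polynomial time within a factor of order $\sqrt n$, and the exponent is proved optimal unless $\mathrm P=\mathrm{NP}$. That result estimates one number attached to an autonomous system. Here the competitor is an arbitrary nonlinear controller, and the output must be an exactly invariant set.

In this paper we determine the exponent of the best factor for stabilizable systems with bounded symmetric polytopic constraints. A control invariant polytope within $4\sqrt n$ of the maximal set is computed in polynomial time (Theorem 3). The factor does not depend on the numbers of inputs and constraints, on the time constants, or on any controllability margin. To our knowledge, no guarantee of this order was available. It is optimal up to $O(\log^2 n)$ among polynomial-size linear descriptions (Theorem 4). Its exponent is optimal among all polynomial-time methods unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5).

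As in [10], the set is a convex hull of implicit preimages. The difference is that one stage may stand for exponentially many time steps. A trajectory is split into at most $n$ frequency bands, each slowly varying in its own rotating frame, and the bands become narrower as time passes. The factor $\sqrt n$ is the price of ignoring their relative phases. It is paid only once, however many time scales the system has.

**Notations.** The Euclidean norm is $|\cdot|$. For $H\succ0$, $|x|_H=(x^*Hx)^{1/2}$ on $\mathbb C^n$, and the same symbol denotes the induced matrix norm. The unit box is $\mathcal B^n$, the Minkowski sum is $\oplus$, and $\mathrm{co}$ is the convex hull. A complex number is called rational if its real and imaginary parts are. For a function $\psi(\theta)=\sum_{s\in\mathbb Z}\hat\psi(s)\mathrm e^{\mathrm is\theta}$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$ with summable coefficients, and a bounded sequence $z$, put
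$$(\psi\star z)_t=\sum_s\hat\psi(s)z_{t+s}.$$
Multiplying $\psi$ by $\mathrm e^{\mathrm i\theta}$ advances this sequence by one step.

## 2. Problem formulation and preliminary results

Consider the system and the constraint
$$x^+=Ax+Bu,\qquad z=(x,u)\in Z=\{z:\ |C_iz|\le1,\ i=1,\dots,p\},\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $C_i$ are the rows of a matrix $C$. This covers $Z=X\times U$ with symmetric polytopes $X$ and $U$. Put $J=[I\ \ 0]$ and $M=[A\ \ B]$, so that $x=Jz$ and $x^+=Mz$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $C$ has full column rank. The matrices $A,B,C$ are rational, with total bit size $L$.

The rank condition says that $Z$ is bounded, and it gives $n\le p$. The matrix $A$ may be singular or unstable.

An *admissible successor* of $x$ is a point $Mz$ with $z\in Z$ and $Jz=x$. A set is *control invariant* if each of its points has an admissible successor in it. The maximal control invariant set $\Sigma$ consists of the initial states of infinite trajectories of (1). It is convex and symmetric. A set $S$ is called *$\gamma$-maximal* if
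$$\gamma^{-1}\Sigma\subseteq S\subseteq\Sigma .$$
A *lift of size $r$* of a polytope is a system of $r$ linear inequalities, and any number of equations, whose solution set projects onto the polytope.

### 2.1 Three tools

The construction starts from a coarse invariant ellipsoid, which will only be used to absorb small errors. The following lemma is proved in the Appendix.

**Lemma 1.** *Under Assumption 1 one can compute, in time polynomial in $L$, rational matrices $H\succ0$ and $\Gamma$ with $J\Gamma=I$, and an integer $\nu\ge2$ bounded by a polynomial in $L$, such that, with $A_K=M\Gamma$:*

*(a) $|A_K|_H\le1-2^{-\nu}$;*

*(b) $|C_i\Gamma x|\le|x|_H$ for all $i$ and all $x\in\mathbb C^n$;*

*(c) $|x|_H\le30pn^3$ for all $x\in\Sigma$.*

The second tool is a form of the Carlson–Beurling inequality, see [15]. It is the source of the factor $\sqrt n$.

**Lemma 2.** *Let $\omega>0$, and let $\psi:\mathbb T\to\mathbb C$ be Lipschitz and vanish outside a set of measure at most $4n\omega$. If $|\psi|\le a$ and $|\psi'|\le a/\omega$ almost everywhere, then $\sum_s|\hat\psi(s)|\le a\sqrt{8n}$.*

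*Proof.* By Parseval's identity,
$$\sum_s(1+\omega^2s^2)|\hat\psi(s)|^2\le 2a^2\min\{1,\,2n\omega/\pi\}.$$
Also $\sum_s(1+\omega^2s^2)^{-1}\le1+\pi/\omega$. The product of the two bounds is at most $8na^2$, both for $\omega\le\pi$ and for $\omega>\pi$. The Cauchy–Schwarz inequality concludes. ∎

The third is a theorem of Davies and Simon.

**Lemma 3** ([8]). *Let $W$ be an $n\times n$ matrix with $|W|_H\le1$, and let $|\zeta|=1$ with $\zeta\notin\operatorname{spec}W$. Then*
$$|(\zeta I-W)^{-1}|_H\le\frac{\cot(\pi/4n)}{\operatorname{dist}(\zeta,\operatorname{spec}W)} .$$

## 3. Long-step condition for control invariance

A *schedule* consists of:

- integer step lengths $g_0,\dots,g_{N-1}\ge1$;
- a rooted tree with levels $V_0,\dots,V_{N-1}$, where $V_0$ contains only the root and $V_N=\emptyset$;
- a number $\zeta_v\in\mathbb C$ of modulus one for each node $v$, called its carrier.

Attach a variable $w_v\in\mathbb C^{n+m}$ to each node. The *residual* at $v\in V_l$ is
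$$r_v=Jw_v+g_l\left(\bar\zeta_vMw_v-Jw_v\right)-\sum_{v'\text{ child of }v}Jw_{v'} .\tag{2}$$
It is the error of one Euler step of length $g_l$, taken in the frame that rotates with $\zeta_v$. Euler steps are a classical source of invariant sets in continuous time [5], and rotating frames are the basic device of averaging theory.

For $l=0,\dots,N$, let $Q_l$ be the set of the points
$$x=e+\operatorname{Re}\sum_{v\in V_l}Jw_v,\qquad e\in\mathbb R^n,$$
such that
$$|e|_H+\sum_{j\ge l}\sum_{v\in V_j}|r_v|_H+\max_{j\ge l,\ i}\ \sum_{v\in V_j}|C_iw_v|\le1.\tag{3}$$
These sets are compact, convex and symmetric, and $Q_N$ is the unit ball of $|\cdot|_H$. Although (2) has the form of an approximation, the resulting invariance is exact.

**Theorem 1.** *Let Assumption 1 hold. For every schedule and every $l<N$, each point of $Q_l$ has an admissible successor in*
$$(1-1/g_l)\,Q_l\ \oplus\ (1/g_l)\,Q_{l+1}.$$
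*Consequently $\mathrm{co}\left(\bigcup_{l=0}^NQ_l\right)$ is control invariant.*

*Proof.* Let $(e,w)$ represent $x\in Q_l$, and put $z=\Gamma e+\operatorname{Re}\sum_{v\in V_l}w_v$. Then $Jz=x$, and $z\in Z$ by (3) and Lemma 1(b).

For each $v\in V_l$, multiply by $\zeta_v$ all the variables of the subtree rooted at $v$, and call the result $w'$. The residuals in that subtree are multiplied by $\zeta_v$ too, so no term of (3) changes. Equation (2) becomes
$$Mw_v=\Big(1-\frac1{g_l}\Big)Jw'_v+\frac1{g_l}\Big(r'_v+\sum_{v'\text{ child of }v}Jw'_{v'}\Big).$$
Hence $Mz=(1-1/g_l)x'+x''/g_l$, where
$$x'=A_Ke+\operatorname{Re}\sum_{v\in V_l}Jw'_v,\qquad
x''=\Big(A_Ke+\operatorname{Re}\sum_{v\in V_l}r'_v\Big)+\operatorname{Re}\sum_{v\in V_{l+1}}Jw'_v .$$
Since $|A_K|_H\le1$, we have $x'\in Q_l$. By the triangle inequality, $x''\in Q_{l+1}$. The last assertion follows by convexity, because $Q_N$ is invariant under $z=\Gamma x$. ∎

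### 3.1 Choice of the schedule

For $k=0,\dots,\nu$ put $\omega_k=2\pi2^{-k}$. Choose a nonempty set $\Theta\subset\mathbb T$ of at most $n$ multiples of $\omega_\nu/2$, such that each eigenvalue of $A_K$ of modulus at least $1/2$ has argument within $\omega_\nu/2$ of $\Theta$. Define
$$\varphi_k(\theta)=\min\Big\{1,\max\Big\{0,\ 2-\frac{\operatorname{dist}(\theta,\Theta)}{\omega_k}\Big\}\Big\}\quad(k<\nu),\qquad\varphi_\nu=0 .$$
Then $1=\varphi_0=\varphi_1\ge\varphi_2\ge\dots\ge\varphi_\nu$.

The *bands of epoch $k$*, for $k<\nu$, are the connected components of $\{\varphi_k>0\}$. There are at most $n$ of them, and their total length is at most $4n\omega_k$. Each band of epoch $k+1$ lies in exactly one band of epoch $k$. For each band $b$, choose a rational $\zeta_b$ of modulus one whose argument is within $\omega_\nu$ of a point of $\Theta\cap b$. This argument lies in $b$, so
$$|\bar\zeta_b\mathrm e^{\mathrm i\theta}-1|\le4n\omega_k\qquad(\theta\in b).\tag{4}$$

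Let $R$ be a power of two and put $T_k=R(2^k-1)$. Epoch $k$ has duration $D=T_{k+1}-T_k=R2^k$ and step length
$$g=\max\{1,\,2^k/R^2\}.$$
It contributes one level for each of the times $T_k,T_k+g,\dots,T_{k+1}-g$. Such a level has one node for each band $b$ of the epoch, with carrier $\zeta_b$. The parent of a node is the node of the preceding level whose band contains its own.

Each epoch has at most $R^3$ levels. Thus $N\le\nu R^3$, while the time covered is of order $R2^\nu$.

**Theorem 2.** *Let Assumption 1 hold. There is an absolute constant $c$ such that, if $R\ge\nu(2p)^c$, the schedule above satisfies $\Sigma\subseteq3\sqrt n\,Q_0$.*

*Proof.* Write $a\lesssim b$ if $a\le(2p)^{c'}b$ for an absolute constant $c'$. Let $x_0\in\Sigma$, let $(z_t)_{t\ge0}$ be a trajectory of (1) from $x_0$, and put $z_t=0$ for $t<0$. The states $x_t=Jz_t$ satisfy $|x_t|_H\lesssim1$ by Lemma 1(c). The identity $x_{t+1}=Mz_t$ can fail only at $t=-1$. Therefore, for scalar $\psi$,
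$$(\psi\star x)_{t+1}-M(\psi\star z)_t=\hat\psi(-t-1)\,x_0.\tag{5}$$

Fix an epoch $k$ and one of its bands $b$. Write $\omega=\omega_k$, so that $D\omega=2\pi R$. Say that a scalar or $n\times n$ matrix function $\Psi$ has *size $a$* if it is Lipschitz, vanishes outside $b$, and satisfies $|\Psi|_H\le a$ and $|\Psi'|_H\le a/\omega$. Lemma 2, applied to the entries in an $H$-orthonormal basis, gives
$$|(\Psi\star x)_t|_H\lesssim a\quad\text{for all }t.\tag{6}$$

*Step 1: a trajectory for each band.* For $T_k\le t\le T_{k+1}$ put
$$\tau_t=\frac{t-T_k}{D},\qquad\chi=\mathbf 1_b(\varphi_{k+1}-\varphi_k),\qquad\psi_t=\mathbf 1_b\varphi_k+\tau_t\chi .$$
The filter $\psi_t$ moves linearly from $\mathbf 1_b\varphi_k$ to $\mathbf 1_b\varphi_{k+1}$. Both $\psi_t$ and $\chi$ have size at most $3$. We claim that
$$|(\mathrm e^{\mathrm i\theta}I-A_K)^{-1}|_H\lesssim1/\omega\quad\text{wherever }\chi(\theta)\ne0.\tag{7}$$
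For $k=\nu-1$, Lemma 1(a) bounds the left side by $2^\nu=4\pi/\omega$. For $k\le\nu-2$, the condition $\chi(\theta)\neq0$ implies $\operatorname{dist}(\theta,\Theta)>\omega/2$. Then $\theta$ is at least $\omega/4$ away from the argument of every eigenvalue of modulus at least $1/2$. So $\mathrm e^{\mathrm i\theta}$ is at distance at least $\omega/(4\pi)$ from the whole spectrum, and Lemma 3 gives (7).

Define
$$\Xi(\theta)=\chi(\theta)\,\mathrm e^{\mathrm i\theta}(\mathrm e^{\mathrm i\theta}I-A_K)^{-1}.$$
The derivative of the resolvent is bounded by the square of its norm. Hence $\Xi$ has size $\lesssim1/\omega$, and (6) yields
$$|D^{-1}(\Xi\star x)_t|_H\lesssim1/R.\tag{8}$$
Now put
$$y_t=(\psi_t\star z)_t-D^{-1}\Gamma(\Xi\star x)_t .$$
By the definition of $\Xi$,
$$(\Xi\star x)_{t+1}-A_K(\Xi\star x)_t=(\chi\star x)_{t+1}.$$
Since $\psi_{t+1}-\psi_t=\chi/D$, the second term of $y_t$ cancels exactly the effect of the motion of the filter. With (5) we obtain
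$$Jy_{t+1}-My_t=\hat\psi_t(-t-1)\,x_0 .$$

For $k=0$ the right side vanishes, because $\psi_t=1$. For $k\ge1$ we have $t\ge D/2$. The function $\psi_t$ is continuous and piecewise linear, with $O(n)$ corners and slopes $O(1/\omega)$. Two integrations by parts give $|\hat\psi_t(s)|\lesssim1/(\omega s^2)$. In both cases,
$$|Jy_{t+1}-My_t|_H\lesssim\frac1{RD}\qquad(T_k\le t<T_{k+1}).\tag{9}$$

*Step 2: the variables.* Define the envelope
$$\eta^b_t=\alpha_b\,\bar\zeta_b^{\,t-T_k}\,y_t .$$
Here $\alpha_b=1$ in epoch $0$, and $\alpha_{b'}=\alpha_b\bar\zeta_b^{\,D}$ for each band $b'\subseteq b$ of the next epoch. At the node $v$ with time $t$ and band $b$, set $w_v=\eta_t^b$. In epoch $0$ we have $y_t=z_t$, so the root carries $z_0$. Thus $e=0$ and $w$ represent $x_0$, and it remains to bound the left side of (3).

*Step 3: the constraints.* Fix a level, with time $t$ in epoch $k$, and a row $i$. Write $\psi_t^b$ for the filter of band $b$. For suitable numbers $\beta_b$ of modulus one,
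$$\sum_b|C_i(\psi^b_t\star z)_t|=C_i(\psi\star z)_t,\qquad
\psi=(1-\tau_t)\sum_b\beta_b\mathbf 1_b\varphi_k+\tau_t\sum_b\beta_b\mathbf 1_b\varphi_{k+1}.$$
Lemma 2 applies with $a=1$ to the two sums in $\psi$, with $\omega_k$ and $\omega_{k+1}$ respectively. Since $|C_iz_s|\le1$ for all $s$, the expression is at most $\sqrt{8n}$. By (8) and Lemma 1(b), $\sum_b|C_i\eta^b_t|$ exceeds $\sqrt{8n}$ by an amount $\lesssim1/R$ at most.

*Step 4: the residuals.* Return to one band $b$ and put $f_t=J\eta^b_t$. Then
$$f_t=\alpha_b\bar\zeta_b^{\,t-T_k}\big[(\Phi\star x)_t+\tau_t(\chi\star x)_t\big],\qquad\Phi=\mathbf 1_b\varphi_kI-\Xi/D,$$
and $\Phi$ has size $\lesssim1$. Let $\Delta$ be the forward difference in $t$, and put $\mu(\theta)=\bar\zeta_b\mathrm e^{\mathrm i\theta}-1$. For every $\Psi$,
$$\Delta\big[\bar\zeta_b^{\,t}(\Psi\star x)_t\big]=\bar\zeta_b^{\,t}\big((\mu\Psi)\star x\big)_t .$$
By (4) and $|\mu'|=1$, multiplication by $\mu$ multiplies the size by at most $(4n+1)\omega$. As $\tau_t$ is affine with slope $1/D$, (6) gives
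$$|\Delta^2f_t|_H\lesssim\omega^2+\omega/D\lesssim\omega^2 .$$
Consequently
$$|f_t+g\Delta f_t-f_{t+g}|_H\lesssim g(g-1)\omega^2.\tag{10}$$

The residual at the node with time $t$ and band $b$ is
$$r_v=\big[f_t+g\Delta f_t-f_{t+g}\big]+g\big[\bar\zeta_bM\eta^b_t-f_{t+1}\big]+\Big[f_{t+g}-\sum_{v'\text{ child of }v}Jw_{v'}\Big].$$
The first two brackets are bounded by (10) and (9). The third vanishes except at the last level of the epoch. There $\psi_{T_{k+1}}=\mathbf 1_b\varphi_{k+1}$ is the sum of the initial filters of the bands $b'\subseteq b$ of the next epoch, and it is zero if $k=\nu-1$. The phases agree by the choice of $\alpha_{b'}$. Only correction terms of the form (8) remain, so this bracket is $\lesssim1/R$.

Sum over the $D/g$ nodes of the band, and use $g-1\le2^k/R^2$:
$$\sum_v|r_v|_H\lesssim(g-1)D\omega^2+\frac1R\le\frac{4\pi^2+1}R .$$
There are at most $n\nu$ bands in all. The left side of (3) is therefore at most $\sqrt{8n}+(2p)^{c'}\nu/R$. For a large enough absolute constant $c$, this is at most $\sqrt{8n}+1/6\le3\sqrt n$. Since the left side of (3) is homogeneous, $x_0\in3\sqrt n\,Q_0$. ∎

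## 4. State inclusion test

The sets $Q_l$ are described by second-order cones. To obtain a linear description without losing invariance, we first make their convex hull slightly contractive. This gives the main result.

**Theorem 3.** *There is a deterministic algorithm that, for every system satisfying Assumption 1, runs in time polynomial in $L$ and returns a rational lift of a control invariant polytope $S$ such that*
$$S\subseteq\Sigma\subseteq4\sqrt n\,S .$$

*Proof.* Compute the objects of Lemma 1. The roots of a rational polynomial can be approximated to polynomially many bits in polynomial time [18], which gives $\Theta$. The bands are then found exactly. Carriers of polynomial bit size are obtained from the rational parametrization of the circle. Take the least $R$ allowed by Theorem 2. The schedule has polynomially many nodes, and $g_l\le2^\nu$.

Put
$$s_l=1-\frac{N-l}{8N},\qquad\bar Q=\mathrm{co}\Big(\bigcup_{l=0}^Ns_lQ_l\Big),\qquad\lambda=1-\frac{2^{-\nu}}{8N}.$$
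By Theorem 1, each point of $s_lQ_l$ with $l<N$ has an admissible successor in
$$\Big(1-\frac1{g_l}\Big)\bar Q\ \oplus\ \frac{s_l}{g_ls_{l+1}}\bar Q\ \subseteq\ \lambda\bar Q .$$
By Lemma 1, each point of $Q_N$ also has one in $\lambda\bar Q$. By convexity, so has each point of $\bar Q$. Hence every set between $\lambda\bar Q$ and $\bar Q$ is control invariant.

Write $H=E^TE$, with $E$ rational and with polynomially many rows. To do so, diagonalize the quadratic form over $\mathbb Q$, write each pivot $a/b$ as $ab/b^2$, and split $ab$ into squares along its binary expansion. All the norms in (3) are now Euclidean norms of rational linear functions.

Ben-Tal and Nemirovski [3] construct a polyhedral cone that lies, after rescaling, between $\{(y,s):|y|\le\lambda s\}$ and $\{(y,s):|y|\le s\}$. Kocuk [16, Section 3] gives an explicit rational lift of such a cone, with bit size polynomial in the dimension and in $\log(1/(1-\lambda))$. Use these cones to bound each norm in (3). This yields lifts $G_l(x,y)\le h_l$ of polytopes $P_l$ with $\lambda Q_l\subseteq P_l\subseteq Q_l$.

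Let $S=\mathrm{co}(\bigcup_ls_lP_l)$. By the formula of Balas [2], also used in [10],
$$S=\Big\{\sum_ls_lx_l:\ G_l(x_l,y_l)\le\pi_lh_l,\ \ \pi_l\ge0,\ \ \sum_l\pi_l=1\Big\}.$$
We have $\lambda\bar Q\subseteq S\subseteq\bar Q$, so $S$ is control invariant. Finally $s_0=7/8$ and $\lambda\ge7/8$. Theorem 2 then gives $\Sigma\subseteq3(8/7)^2\sqrt n\,S\subseteq4\sqrt n\,S$. ∎

Testing whether $x\in S$ is thus a linear program of polynomial size, and so is finding an admissible input that keeps the state in $S$.

**Remark 1.** The set $S$ can be enlarged by ordinary backward steps. Let $0\le\rho<1$, and let $\Omega\ni0$ be a convex set each of whose points has an admissible successor in $\rho\Omega$. Then $\Omega\subseteq\Sigma$, and $\Omega$ can be steered into $\rho^k\Omega\subseteq S$ in $k=\lceil\ln(4\sqrt n)/(1-\rho)\rceil$ steps. So the $k$-step preimage of $S$ is a control invariant polytope that contains every $\rho$-contractive set. Its lift has size polynomial in $L$ and $1/(1-\rho)$.

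**Remark 2.** Suppose that the polytope $Z$ is not symmetric, but contains the origin in its interior and satisfies $-Z\subseteq sZ$. Theorem 3 applied to $Z\cap(-Z)$ gives the factor $4s\sqrt n$.

## 5. Limits of tractable approximation

Both lower bounds use a bank of lightly damped oscillators. Let $\Lambda=\operatorname{diag}(a_1,\dots,a_d)$, with rational $a_j\in\mathbb C$ and $0<|a_j|<1$. Let $\sigma,T\ge1$ be integers. The state is $(\xi,y)\in\mathbb C^d\times\mathbb R\cong\mathbb R^n$, with $n=2d+1$. Put $h(\xi)=\sigma^{-1}\operatorname{Re}\sum_j\xi_j$ and
$$A(\xi,y)=\Big(\Lambda\xi,\ h(\Lambda\xi)+\frac{y-h(\xi)}2\Big),\qquad B=\frac1{4dT}I,\qquad Z=\mathcal B^n\times\mathcal B^n.\tag{11}$$
This system is controllable, $A$ is nonsingular and Schur stable, and Assumption 1 holds.

**Lemma 4.** *Consider system (11).*

*(a) If $|\xi_j|\le1$ for all $j$ and $|h(\Lambda^t\xi)|\le1$ for all $t\ge0$, then $(\xi,h(\xi))\in\Sigma$.*

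*(b) If $(\xi,h(\xi))\in\Sigma$, then $|h(\Lambda^t\xi)|\le2$ for $0\le t\le T$.*

*Proof.* The last coordinate of $A^t(\xi,y)$ is $h(\Lambda^t\xi)+2^{-t}(y-h(\xi))$. The zero input proves (a). On the unit box this coordinate is at most $4d$ in modulus. So the inputs change $y_t$ by at most $1$ up to time $T$, which proves (b). ∎

### 5.1 Size of linear lifts

The first bound needs no complexity assumption, and it does not require $S$ to be invariant. Its proof adapts the moment argument used by Fawzi [9] for the semidefinite cone, with frequencies chosen as in Rudin [20]. See [25] for related lower bounds based on bounded independence.

**Theorem 4.** *For every odd $n\ge3$ and every $\gamma\ge1$ there is a system (11), of bit size polynomial in $n$, for which every lift of every $\gamma$-maximal polytope has size*
$$r\ge\exp\bigg(\frac1{100}\Big(\frac n{\gamma^2\ln n}\Big)^{1/3}\bigg).$$
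*In particular, a factor guaranteed by lifts of polynomial size is $\Omega(\sqrt n/\log^2n)$.*

*Proof.* Let $q$ be the integer part of the exponent. If $q=0$, any system (11) will do, since a full-dimensional polytope needs at least $n+1$ inequalities. Otherwise $1\le q\le d$. Put $T=n^{4q}$ and $\sigma=\lceil\sqrt{8qn\ln n}\,\rceil$.

*The system.* Choose integers $k_1,\dots,k_d\in[0,qd^{2q}]$ such that distinct multisets of $q$ indices have distinct sums. A greedy choice works, since each step excludes at most $qd^{2q}$ values. These sums, and all the $k_i+k_j$, are smaller than $T$.

Let $t$ be uniform on $\{0,\dots,T-1\}$ and put $c_t=(\cos(2\pi k_jt/T))_j\in\mathbb R^d$. For $w\in\mathbb R^d$, orthogonality of the exponentials gives
$$\mathbb E\langle w,c_t\rangle^2\ge\frac{|w|^2}2,\qquad
\mathbb E\langle w,c_t\rangle^{2q}\le\mathbb E\Big|\sum_jw_j\mathrm e^{2\pi\mathrm ik_jt/T}\Big|^{2q}\le q!\,|w|^{2q}.\tag{12}$$

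Take rational $a_j$, of polynomial bit size, within $1/(4dT)$ of $(1-1/(2dT))\,\mathrm e^{2\pi\mathrm ik_j/T}$. Then $|a_j|\le1-1/(4dT)$, and $|a_j^t-\mathrm e^{2\pi\mathrm ik_jt/T}|\le1/d$ for $t\le T$.

*Points of $\Sigma$.* Let $\mathcal G$ be the set of $b\in\{\pm1\}^d$ with $(b,h(b))\in\Sigma$. For $t\ge4d^2T$ we have $|h(\Lambda^tb)|\le d\mathrm e^{-d}\le1$. For each smaller $t$, Hoeffding's inequality shows that $|h(\Lambda^tb)|>1$ for a fraction at most $2n^{-8q}$ of the sign vectors. By Lemma 4(a) and a union bound, $\mathcal G$ contains at least half of the sign vectors.

Let $b$ be uniform on $\mathcal G$ and independent of $t$. The set $\mathcal G$ is symmetric, so $\mathbb Eb=0$. Khintchine's inequality gives
$$\mathbb E\langle w,b\rangle^{2q}\le2q^q|w|^{2q}.\tag{13}$$

*Factorization.* Let $S$ be $\gamma$-maximal, with a lift of size $r$. The slice $\{\xi\in\mathbb R^d:(\xi,h(\xi))\in S\}$ has a lift of the same size, and it contains $\gamma^{-1}\mathcal G$. By Lemma 4(b), it satisfies $|\langle\xi,c_t\rangle|\le2\sigma+1\le3\sigma$.

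Put $s=3\gamma\sigma$. By the Farkas lemma, the slack of a valid inequality is a nonnegative combination of the $r$ slacks of the lift and a constant. This gives the factorization of Yannakakis [23]:
$$s-\langle b,c_t\rangle=\sum_{i=0}^rF_i,\qquad F_i=f_i(b)g_i(t),\qquad f_i,g_i\ge0.\tag{14}$$
Here $F_i\le2s$ and $\sum_i\mathbb EF_i=s$.

Let $q'=2q/(2q-1)$. Hölder's inequality with (12) and (13) gives
$$|\mathbb E[f_i(b)\,b]|\le\sqrt{2q}\,\|f_i\|_{q'},\qquad|\mathbb E[g_i(t)\,c_t]|\le\sqrt{2q}\,\|g_i\|_{q'}.$$
By independence,
$$\|f_i\|_{q'}\|g_i\|_{q'}=\|F_i\|_{q'}\le(2s)^{1/(2q)}(\mathbb EF_i)^{1-1/(2q)}.$$
Multiply (14) by $-\langle b,c_t\rangle$ and take expectations. Using concavity to sum over $i$, we get
$$\frac d2\le\mathbb E\langle b,c_t\rangle^2=-\sum_i\big\langle\mathbb E[f_ib],\mathbb E[g_ic_t]\big\rangle\le2qs\,(2r+2)^{1/(2q)}.$$

Now $d\ge n/3$ and $4qs\le48\gamma q^{3/2}\sqrt{n\ln n}\le0.048\,n$. Thus
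$$2r+2\ge\big(d/(4qs)\big)^{2q}\ge(2\mathrm e)^{2q},$$
and $r\ge\mathrm e^{2q}\ge\mathrm e^{q+1}$. ∎

### 5.2 Arbitrary representations

The second bound applies to any set that can be constructed and queried in polynomial time. It is the counterpart for invariant sets of the hardness result in [24]. Encoding satisfiability in sparse trigonometric sums goes back to Plaisted [19], and the amplification by random products follows Håstad and Venkatesh [14].

**Theorem 5.** *Let $0<\varepsilon<1/2$. Suppose that a polynomial-time algorithm, given a system (11) and a rational state $x$, accepts whenever $x\in n^{\varepsilon-1/2}\Sigma$ and rejects whenever $x\notin\Sigma$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* We may assume that $\varepsilon$ is rational. Put $\eta=\varepsilon/8$. Let $f$ be an average of signed multilinear monomials of degree three in $k$ variables. By Håstad's theorem on linear equations modulo two [13], it is NP-hard to distinguish whether the maximum of $f$ on $\{\pm1\}^k$ is at least $1-\eta$ or at most $1/2$. Call these the high case and the low case. Since $f$ is odd and multilinear, in the low case $|f|\le1/2$ on $[-1,1]^k$.

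*Encoding assignments in time.* Fix an integer $K\ge100/\eta$. Put
$$\mathrm e^{\mathrm i\vartheta_j}=\frac{K^j+\mathrm i}{K^j-\mathrm i},\qquad T=16K^k,\qquad F(t)=f(\cos t\vartheta_1,\dots,\cos t\vartheta_k),$$
where $K^{-j}\le\vartheta_j\le2K^{-j}$. In the low case $|F|\le1/2$.

In the high case, encode a maximizer by target angles in $\{0,\pi\}$. For $j=k,\dots,1$ in turn, choose an integer $t_j\in[0,2\pi K^j]$ such that $(t_k+\dots+t_j)\vartheta_j$ is within $\vartheta_j$ of the $j$-th target, modulo $2\pi$. The later terms move this angle by at most $8\pi/K$. At the time $t^*=\sum_jt_j\le T$, all the angles are within $28/K$ of their targets. Hence $F(t^*)\ge1-2\eta$.

*Amplification.* Let $d=4^q$ be the least power of four with $d\ge k^{2/\varepsilon}$. Draw $q$ monomials of $f$ independently, and let $b$ be the product of their signs. Let $\mu$ be the product of the numbers $\mathrm e^{\pm\mathrm i\vartheta_j}$ over their $3q$ variable occurrences, with independent uniform signs in the exponents. Then $\mathbb E[b\operatorname{Re}\mu^t]=F(t)^q$.

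Take $d$ independent copies $(b_j,\mu_j)$, and put $\sigma_0=\sqrt{2d\ln(16dT)}$. By Hoeffding's inequality, with probability at least $3/4$,
$$\Big|\sum_jb_j\operatorname{Re}\mu_j^t-dF(t)^q\Big|\le\sigma_0\qquad(0\le t<2dT).\tag{15}$$
Form system (11) with $a_j=(1-1/(2T))\mu_j$ and an integer $\sigma\in[2\sigma_0,3\sigma_0]$. Put $\xi=(b_j)_j$, take an integer $\gamma\in[n^{1/2-\varepsilon},3n^{1/2-\varepsilon}]$, and run the algorithm on $x=\gamma^{-1}(\xi,h(\xi))$. All these data have polynomial bit size. Assume that (15) holds.

In the low case, $d|F(t)|^q\le\sqrt d\le\sigma_0$. So $|h(\Lambda^t\xi)|\le1$ for $t<2dT$, and the damping gives the same bound afterwards. By Lemma 4(a), $x\in\gamma^{-1}\Sigma$, and the algorithm accepts.

In the high case, $F(t^*)^q\ge d^{-2\eta}$ and $(1-1/(2T))^{t^*}\ge1/2$. Also $\sigma_0=O(d^{1/2+\varepsilon/4})$. Hence $h(\Lambda^{t^*}\xi)=\Omega(d^{1/2-\varepsilon/2})$, which exceeds $2\gamma$ for all large $k$. By Lemma 4(b), $x\notin\Sigma$, and the algorithm rejects. ∎

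## 6. Examples

Two simple systems show that neither the $N$-step condition with a box nor invariant ellipsoids give the guarantee of Theorem 3.

### 6.1 Example 1

Consider the double integrator
$$x_1^+=x_1+\delta x_2,\qquad x_2^+=x_2+\delta u,$$
with $1/\delta$ a positive integer and unit box constraints. The method of [10], started from a box, requires that $\alpha\mathcal B^2$ can be steered into itself in $N$ steps. From the vertex $(\alpha,\alpha)$, the position after $N$ steps is at least $\alpha+N\delta\alpha-(N\delta)^2/2$. This forces $\alpha\le N\delta/2$.

All the preimages up to $N$ steps then satisfy $|x_2|\le3N\delta/2$, whereas full braking shows that $(0,1)\in\Sigma$. A $\gamma$-maximal set therefore needs $N\ge2/(3\gamma\delta)$. The lift in Theorem 3 has size polynomial in $\log(1/\delta)$.

### 6.2 Example 2

Let $A=\operatorname{diag}(1-81^{-j})_{j=1}^n$ and $B=0$, with constraints $x\in\mathcal B^n$, $|\sum_jx_j|\le1$ and $|u|\le1$. The state $x=((-1)^j)_j$ belongs to $\Sigma$, because an alternating sum of increasing numbers in $[0,1]$ has modulus at most one.

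Let $\{x:x^TPx\le1\}$ be any control invariant ellipsoid, and let $P_d$ be the diagonal part of $P$. The $2\times2$ minors of $P-APA\succeq0$ give
$$|P_{jk}|\le2\cdot9^{-|j-k|}\sqrt{P_{jj}P_{kk}}.$$
Hence $\frac12P_d\preceq P\preceq\frac32P_d$. The sum constraint then gives $\sum_j1/P_{jj}\le3/2$, so
$$x^TPx\ge\tfrac12\sum_jP_{jj}\ge n^2/3.$$
Every such ellipsoid loses a factor of at least $n/\sqrt3$.

## 7. Conclusions

For stabilizable linear systems with rational data and bounded symmetric polytopic constraints, a control invariant polytope within $4\sqrt n$ of the maximal set can be computed in polynomial time. Linear lifts of polynomial size can improve this guarantee by at most $O(\log^2n)$. No polynomial-time method can improve its exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The polynomial bound proved here has high degree, and no claim of practical efficiency is made. Theorem 1 holds for every schedule, however, so much smaller trees can be used without losing invariance. Systems with disturbances are not covered.

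## References

[1] T. Anevlavis, Z. Liu, N. Ozay, P. Tabuada. Controlled invariant sets: implicit closed-form representations and applications. arXiv:2107.08566.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89, 1998.

[3] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[4] D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. *IEEE Trans. Automat. Control* 17, 1972.

[5] F. Blanchini, S. Miani. *Set-Theoretic Methods in Control.* Birkhäuser, 2015.

[6] S. Boyd, J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.* 9, 1987.

[7] S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory.* SIAM, 1994.

[8] E. B. Davies, B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *J. Approx. Theory* 141, 2006.

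[9] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649.

[10] M. Fiacchini, M. Alamir. Computing control invariant sets in high dimension is easy. arXiv:1810.10372.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[12] P.-O. Gutman, M. Cwikel. An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states. *IEEE Trans. Automat. Control* 32, 1987.

[13] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.

[14] J. Håstad, S. Venkatesh. On the advantage over a random assignment. *Random Structures Algorithms* 25, 2004.

[15] J.-P. Kahane. *Séries de Fourier absolument convergentes.* Springer, 1970.

[16] B. Kocuk. Rational polyhedral outer-approximations of the second-order cone. arXiv:1912.00256.

[17] Z. Liu, N. Ozay. On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems. arXiv:2207.04726.

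[18] V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.* 33, 2002.

[19] D. A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoret. Comput. Sci.* 31, 1984.

[20] W. Rudin. Trigonometric series with gaps. *J. Math. Mech.* 9, 1960.

[21] M. Rungger, P. Tabuada. Computing robust controlled invariant sets of linear systems. arXiv:1601.00416.

[22] M. E. Villanueva, B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.

[23] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.

[24] Sharp similarity bounds for transient peaks of matrix powers and exponentials. arXiv:2612.44172.

[25] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

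## A. Appendix

*Proof of Lemma 1.* We first show that a large invariant ellipsoid exists, and then compute one that is almost as large.

*Existence.* Consider the linear-quadratic problem with stage cost $|Cz|^2$. By Assumption 1 it has a value matrix $P\succ0$ and an optimal law $z=\Gamma_0x$, with $A_0=M\Gamma_0$ Schur stable. With $G=C\Gamma_0$, the optimality condition reads
$$G^TC+A_0^TPM=PJ .$$
Multiplying by $\Gamma_0$ gives $G^TG+A_0^TPA_0=P$. Iterating the condition along any bounded trajectory gives
$$Px_0=\sum_{t\ge0}(GA_0^t)^TCz_t.\tag{16}$$

By Schur's theorem there is a $P$-orthonormal basis $e_1,\dots,e_n$ of $\mathbb C^n$ with
$$A_0e_j\in a_je_j+\operatorname{span}(e_{j+1},\dots,e_n),$$
where the eigenvalues are ordered so that $\delta_j=1-|a_j|^2$ is nonincreasing in $j$. Write $x^{(j)}=e_j^*Px$, and define the real matrix $H_0\succ0$ by
$$x^TH_0x=n\sum_j\delta_j|x^{(j)}|^2\qquad(x\in\mathbb R^n).$$

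The matrix $A_0$ is a triangular contraction in this basis, so it increases none of the sums $\sum_{j\le k}|x^{(j)}|^2$. The form $H_0$ is a nonnegative combination of these sums. Hence $A_0^TH_0A_0\preceq H_0$. Moreover $|Ge_j|^2=1-|A_0e_j|_P^2\le\delta_j$, and the Cauchy–Schwarz inequality gives $|Gx|^2\le x^TH_0x$.

For $|\zeta|=1$ let $v=(I-\zeta A_0)^{-1}e_j$. Then
$$|Gv|^2=|v|_P^2-|v-e_j|_P^2=2\operatorname{Re}\frac1{1-\zeta a_j}-1\le\frac4{\delta_j}.$$
Boyd and Doyle [6] proved that the impulse response of a stable scalar system of order $n$ has $\ell^1$ norm at most $2n+1$ times its $H_\infty$ norm. Apply this to the real and imaginary parts of the $p$ components of $(GA_0^te_j)_{t\ge0}$:
$$\sum_{t\ge0}\|GA_0^te_j\|_1\le\frac{4p(2n+1)}{\sqrt{\delta_j}}\le\frac{12pn}{\sqrt{\delta_j}}.$$
By (16), this bounds $|x^{(j)}|$ for every $x\in\Sigma$. Therefore
$$x^TH_0x\le144p^2n^4\qquad(x\in\Sigma).\tag{17}$$

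*Computation.* Consider the convex set
$$\mathcal W=\{W\succeq0:\ MWM^T\preceq JWJ^T,\ \ C_iWC_i^T\le1\ \text{for all }i\}.$$
It contains $W_0=\Gamma_0H_0^{-1}\Gamma_0^T$. Since $C$ has full column rank, it lies in a ball of radius $2^{\mathrm{poly}(L)}$.

It also contains a computable ball of radius $2^{-\mathrm{poly}(L)}$ on which all the inequalities are strict. Indeed, a rational stabilizing law $z=\Gamma_1x$ is found in polynomial time by the Kalman decomposition and deadbeat assignment. Solve $X_1-(M\Gamma_1)X_1(M\Gamma_1)^T=I$, and take as center a small multiple of $\Gamma_1X_1\Gamma_1^T+\epsilon I$ with $\epsilon=2^{-\mathrm{poly}(L)}$.

The function $\det(JWJ^T)^{1/n}$ is concave on $\mathcal W$. Maximize it approximately by the ellipsoid method [11, Chapter 4], and move the result slightly toward the center. This gives, in polynomial time, a rational strictly feasible $W$ for which $\det(JWJ^T)$ is at least half of its maximum. Put
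$$H=(JWJ^T)^{-1},\qquad\Gamma=WJ^TH .$$
Then $J\Gamma=I$ and $\Gamma H^{-1}\Gamma^T\preceq W$. This proves (b), and also $A_KH^{-1}A_K^T\prec H^{-1}$. The latter is a strict inequality between rational matrices of polynomial bit size. Hence (a) holds for a polynomially bounded $\nu$, which is found by successive semidefiniteness tests.

Finally, let $\mu$ be the largest eigenvalue of $HH_0^{-1}$. The matrix $(nW+W_0)/(n+1)$ belongs to $\mathcal W$, so
$$2\ge\det\frac{nI+HH_0^{-1}}{n+1}\ge\Big(\frac n{n+1}\Big)^n\frac\mu n\ge\frac\mu{3n}.$$
Thus $H\preceq6nH_0$, and (c) follows from (17). ∎
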